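# Linear ARX implementation of encrypted nonlinear dynamic controllers using output rounding

Claude

*Autonomous unpublished manuscript*

**Abstract:** Encrypted linear controllers can run indefinitely as auto-regressive models with exogenous inputs (ARX models), with the actuator rounding each output and re-encrypting it. It is shown that this rounding is the only nonlinear operation that nonlinear control needs. Consider a continuous-time controller, given by continuous maps, whose closed loop is bounded and stable under small perturbations. With sufficiently fast sampling, a *linear* ARX model reproduces it to any accuracy for all time, without an observer form, ciphertext multiplication, or bootstrapping. The model is time-invariant if the plant has no more outputs than inputs, and otherwise reads the outputs cyclically. For smooth controllers, with the memory initialized from the first measurement, the resulting perturbation is $O(\Delta)$ in the sampling period $\Delta$. Under a linear stability gain, no controller with a zero-order hold has a better order of input error. For discrete-time controllers and time-varying coefficients, accuracy $\delta$ takes $\Theta(\log(1/\delta))$ re-encryptions per period for every continuous piecewise affine controller with non-affine response. Polynomial controllers need at most a slowly growing factor more. The results are asymptotic, and the constants of the continuous-time construction are large.

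## 1. Introduction

Encrypted control lets an untrusted server compute a feedback law without seeing the signals (Kogiso and Fujita, 2015; Farokhi et al., 2017). The simplest cryptosystems for this purpose are additively homomorphic, such as that of Paillier (1999). They allow the server to form linear combinations of encrypted messages, but not to multiply two of them.

Even for a linear controller, the encrypted state cannot in general be updated forever (Cheon et al., 2018). A standard remedy is output re-encryption: the actuator decrypts the control input, rounds it, and returns it as a fresh ciphertext (Kim et al., 2023). The server then only has to evaluate a linear ARX model (Teranishi et al., 2024; Lee et al., 2025).

Nonlinear extensions have asked more of both the controller and the cryptosystem. Kim et al. (2021) obtained a polynomial ARX model from an observable canonical form. Hong et al. (2025) obtained a nonlinear ARX model by truncating a stable observer form. They left open the effects of quantization and polynomial approximation, and the relaxation of the observer assumption. Jung et al. (2026) treat analytic controllers without re-encryption, using ciphertext multiplication and bootstrapping. They also review methods that keep the server linear by moving nonlinear computations to the plant or by fitting a linear surrogate.

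This paper shows that the architecture built for linear controllers can already run nonlinear ones. The rounding at the actuator is normally analyzed as an error, but it also acts as a comparator whose result returns to the server. We design a linear ARX model that uses these comparisons to run a digital copy of the given controller in the low-order digits of the control input. Under closed-loop boundedness and stability, this gives two results.

- Every continuous-time controller given by continuous maps can be implemented to any accuracy by sampling fast enough (Corollary 1).
- For smooth controllers, with the memory initialized from the first measurement, the perturbation is $O(\Delta)$ with one re-encryption per sample (Theorem 1). This is the order of the error caused by the zero-order hold alone.

For a discrete-time controller, several re-encryptions per period are needed. Theorem 2 gives a logarithmic lower bound for every locally Lipschitz controller with non-affine response. Periodic coefficients attain it up to a constant for piecewise affine controllers, and nearly attain it for polynomial ones.

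Two earlier ideas are close to ours. Letting the key holder evaluate nonlinear steps between additively homomorphic ones is a known protocol design (Barni et al., 2006). Also, one time-invariant autoregressive threshold unit can simulate a Boolean circuit (Joshi et al., 2025), and Magen et al. (2026) made this efficient by scheduling the gates on a Sidon set. Lemma 2 is a variant of that scheduling. The difficulty in control is that every intermediate value drives the plant, the measurement moves during the computation, and the error must stay of order $\Delta$ forever.

Section 2 states the problem, and Section 3 gives the construction and the main theorem. Section 4 treats discrete-time controllers. An example follows in Section 5, and concluding remarks in Section 6.

*Notation:* The norm $\|\cdot\|$ is the infinity norm, and $\mathbf e_j$ is the $j$-th unit vector. We write $\lceil x\rfloor:=\lfloor x+1/2\rfloor$ and $Q_r(x):=r\lceil x/r\rfloor$, componentwise. The indicator of a statement is $\mathbb 1[\cdot]$. A class-$\mathcal K$ function is continuous, strictly increasing, and zero at zero. Smooth means $C^\infty$. The number of times $\log_2$ must be applied to bring $x$ to at most $1$ is $\log^*x$.

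## 2. Problem Formulation

Let the plant be
$$
\dot x_p=f_p(x_p,u,\omega),\qquad y=h_p(x_p),\tag{1}
$$
with time $\tau\ge0$, input $u\in\mathbb R^{n_u}$, and output $y\in\mathbb R^{n_y}$. The maps are locally Lipschitz, and the disturbance $\omega$ is measurable with values in a fixed compact set. The pair $(x_p(0),\omega)$, called a *scenario*, is an unknown member of a given family. The controller to be implemented is
$$
\dot x_c=f_c(x_c,y)+e_c,\qquad u=h_c(x_c)+e_u,\qquad x_c(0)=x_{c,0}\in\mathbb R^{n_c},\tag{2}
$$
where $f_c$ and $h_c$ are continuous and $(e_c,e_u)$ represents the implementation error. Bars denote the nominal trajectories, for which $e_c\equiv0$ and $e_u\equiv0$.

**Assumption 1.** There are $M,\delta_0>0$ and a class-$\mathcal K$ function $\gamma$ such that the following holds in every scenario. The nominal solution exists for all time and satisfies $\|\bar x_p\|,\|\bar x_c\|\le M$. Every solution of (1)–(2) on an interval $[0,T]$ with $\|e_c\|,\|e_u\|\le\delta\le\delta_0$ satisfies
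$$
\|x_p-\bar x_p\|\le\gamma(\delta),\qquad\|x_c-\bar x_c\|\le\gamma(\delta)\qquad\text{on }[0,T].\qquad\square
$$

This is the continuous-time counterpart of the closed-loop condition of Hong et al. (2025), with an output perturbation added as in Jung et al. (2026). The controller itself may be unstable and undetectable.

The implementation has sampling period $\Delta$. For $t=0,1,\dots$, the sensor supplies any $y_t$ with $\|y_t-y(t\Delta)\|\le\Delta$, which covers its quantization. The actuator holds $u(\tau)=u_t$ on $[t\Delta,(t+1)\Delta)$.

Put $p:=\lceil n_y/n_u\rceil$ and divide $y$ into $p$ blocks of length $n_u$, padding with zeros. Let the matrix $\Pi_t$ select block number $t\bmod p$. A *linear ARX controller* (linear ARXC) of order $N$ and step $r$ is
$$
u_t=Q_r\Big(\sum_{l=1}^{N}A_lu_{t-l}+\sum_{l=1}^NB_l\Pi_ty_{t-l}+\zeta_t\Big),\qquad t\ge1,\tag{3}
$$
with constant matrices $A_l,B_l$. The term $\zeta_t$ represents fixed-point errors and decryption noise. We set $y_t=y_0$ for $t<0$, and call the values $u_t\in r\mathbb Z^{n_u}$, $t\le0$, the *initial memory*. If $n_y\le n_u$, then (3) is time-invariant.

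The server evaluates the sums in (3) on fresh ciphertexts. The map $Q_r$ is the rounding that the actuator performs before re-encryption.

**Problem 1.** Construct a linear ARXC that makes $\|x_p-\bar x_p\|$ and $\|u-\bar u\|$ arbitrarily small, uniformly in time and over the scenarios. Determine the best possible order of $\|u-\bar u\|$ as $\Delta\to0$. $\square$

## 3. Main Result

The idea rests on the identity
$$
\lceil 1/2+x\rfloor=\mathbb 1[x\ge0],\qquad|x|<1/2.\tag{4}
$$
To use it without disturbing the plant, let
$$
U_t:=u_t/r,\qquad w_t:=U_t-2U_{t-1}+U_{t-2},
$$
and consider, for an integer $k$ and a gain $\kappa>0$, the recursion
$$
w_t=\Big\lceil\sum_{l=1}^{2k}W_lw_{t-l}+\kappa\psi_t\Big\rfloor,\qquad
\psi_t:=\frac1k\sum_{l=1}^k\Pi_ty_{t-l}+\frac{\zeta_t}{\kappa r}.\tag{5}
$$
The integer vector $2U_{t-1}-U_{t-2}$ can be moved inside the rounding. Hence (5) is a linear ARXC of order $2k+2$.

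We will make $w_t$ vanish, except for a short burst of unit pulses near the end of each *frame* $\{mk+1,\dots,(m+1)k\}$. Between bursts the input is a ramp. Each burst updates the controller state and corrects the slope of the ramp. A ramp is accurate to order $(k\Delta)^2$, so frames of length $k\approx\Delta^{-1/2}$ are allowed, and they leave enough time for the computation.

The pulses are placed at times with distinct triple sums. This means that a sum of three of the times, with repetition allowed, determines its terms up to order.

**Lemma 1.** For any prescribed residues modulo $p$, there are integers $0<\sigma_1<\sigma_2<\cdots$ with these residues, with distinct triple sums, and with $\sigma_j\le pj^6$. $\square$

*Proof:* Take $\sigma_1\le p$ and proceed greedily. A candidate $x$ for $\sigma_j$ fails only if, for some $a\in\{1,2,3\}$, the sum of $ax$ and $3-a$ earlier terms equals a sum of three earlier terms. This excludes at most $(j-1)^5+(j-1)^4+(j-1)^3<j^5$ values. So an admissible $\sigma_j$ exists in $(\sigma_{j-1},\sigma_{j-1}+pj^5]$. $\blacksquare$

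A *program* is a list of gates $i=1,\dots,g$. The gates have slots $0<s_1<\dots<s_g\le k$ and directions $\theta_i\in\{\pm\mathbf e_1,\dots,\pm\mathbf e_{n_u}\}$. In frame $m$, gate $i$ produces a bit $b_i(m)$.

The first four gates are *clock gates*, whose bits always equal $1$. Every other gate has a fixed affine function $\ell_i$ of the bits $\{b_j(m)\}_{j<i}$ and $\{b_j(m-1)\}_{j\ne i}$, and is of one of two kinds:

- a *logic gate*, for which $\ell_i$ has integer coefficients and $b_i(m)=\mathbb 1[\ell_i\ge0]$;
- a *comparator*, for which $\theta_i$ has positive sign and $b_i(m)=\mathbb 1[\ell_i+\theta_i^\top\psi_{mk+s_i}\ge0]$.

The non-clock bits of frame $-1$ are free initial data.

**Lemma 2.** Let the slots have distinct triple sums modulo $k$. Let $L\ge1$ bound the sum of the absolute coefficients of each $\ell_i$, including the constant term. Given $Y>0$, put $\kappa:=1/(60(Y+1)L)$. Then there are matrices $W_l$ such that, whenever $\|\psi_t\|\le Y$ for all $t$, the solution of (5) is
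$$
w_{mk+s_i}=\theta_ib_i(m)\quad(m\ge-1),\qquad w_t=0\ \text{ at all other times},\tag{6}
$$
provided that (6) holds for $t\le0$. $\square$

*Proof:* For each logic gate, replace $\ell_i$ by $(Y+1)(2\ell_i+1)$. This preserves the bit and ensures $|\ell_i|>Y$. Now the absolute coefficients of each $\kappa\ell_i$ sum to at most $1/20$, and $\kappa Y<1/20$.

Assign to gate $i$ a linear form
$$
\sum_{j<i}\alpha_{ij}b_j(m)+\sum_{j\ne i}\beta_{ij}b_j(m-1)\tag{7}
$$
as follows. For a clock gate, it is $1/5$ times the sum of the latest bits of the other three clock gates. For any other gate, it is $1/2+\kappa\ell_i$, with the constant term multiplied by the mean of the four current clock bits. Setting $\alpha_{ij}=0$ for $j>i$, we have $|\alpha_{ij}|+|\beta_{ij}|\le1/5$ for all $i\ne j$, because $1/8+1/20<1/5$.

Distinct triple sums imply distinct pair sums. Thus the differences $s_i-s_j$, $i\ne j$, are distinct and nonzero modulo $k$. We may therefore define
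$$
W_{s_i-s_j}:=\alpha_{ij}\theta_i\theta_j^\top\quad(j<i),\qquad W_{k+s_i-s_j}:=\beta_{ij}\theta_i\theta_j^\top\quad(j\ne i),
$$
and $W_l:=0$ otherwise. Suppose that (6) holds before time $t\ge1$.

If $t=mk+s_i$, earlier pulses of gate $j\ne i$ meet only the matrices of the pair $(i,j)$, and those of gate $i$ meet zero matrices. So $\sum_lW_lw_{t-l}$ is $\theta_i$ times (7). For a clock gate this is $3\theta_i/5$, which gives $w_t=\theta_i$. For the other gates it is $(1/2+\kappa\ell_i)\theta_i$, and (4) gives $w_t=\theta_ib_i(m)$. Here the margin $|\ell_i|>Y$ of a logic gate removes the influence of $\psi_t$ and excludes ties, so that negative directions are also correct.

Now suppose that $t$ is not congruent to a slot. A pulse of gate $j$ contributes only if
$$
t\equiv s_i+s_j-s_a\pmod k
$$
for some $i\ne a$. Also $j\ne a$, since $t\not\equiv s_i$. If $(i',j',a')$ is another such triple, then $\{i,j,a'\}=\{i',j',a\}$ as multisets. This forces $a=a'$ and $\{i,j\}=\{i',j'\}$. Hence at most two gates contribute, each by at most $1/5$ in norm. Since $2/5+\kappa Y<1/2$, we get $w_t=0$. $\blacksquare$

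We next write a program for a smooth controller. Fix $M'\ge\|x_{c,0}\|$ and $Y_0,\Lambda>0$, and suppose that $y(\cdot)$ is $\Lambda$-Lipschitz and bounded by $Y_0$. Set $y(\tau):=y(0)$ for $\tau<0$, and choose
$$
k:=p\lceil\Delta^{-1/2}\rceil,\qquad\rho:=k\Delta,\qquad r:=\rho^2/k.\tag{8}
$$
Then $\Delta\le\rho^2\le4p^2\Delta$ for $\Delta\le1$. We require $\|\zeta_t\|\le\kappa r\Delta$, so that $\|\psi_t\|\le Y:=Y_0+1$ for small $\Delta$. Constants in $O(\cdot)$ are independent of $\Delta$, of time, and of the signal $y$. The program uses three operations.

*Storage.* Let $\ell$ be an affine function of available bits, with $K$ coefficients, and let $\mu>0$ be a step. Round the coefficients of $\ell/\mu$ to multiples of $1/K$, and call the result $\ell'$. If $|\ell|<(2^{n-1}-1)\mu$, the $n$ bits
$$
b^{(j)}=\mathbb 1\Big[\ell'+2^{n-1}-\sum_{i>j}2^ib^{(i)}-2^j\ge0\Big],\qquad j=n-1,\dots,0,\tag{9}
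$$
are the binary digits of $\lfloor\ell'\rfloor+2^{n-1}$. After multiplication by $K$, these tests are logic gates. The *stored value* $\mu\lfloor\ell'\rfloor$ is affine in the digits and lies within $2\mu$ of $\ell$. It equals $\ell$ if $\ell/\mu$ has integer coefficients. Vectors are stored componentwise.

*Evaluation.* Let $\phi$ be a smooth function of at most $d:=n_c+n_y$ arguments, which are affine in available bits and lie in a fixed box. We use piecewise Taylor approximation, as is common for neural networks (Yarotsky, 2017).

Store the arguments with step $\Delta$, using $n=\log_2(1/\Delta)+O(1)$ digits each, and put $q:=15d$. The leading $\lceil n/q\rceil$ digits of the arguments select one of $O(\Delta^{-1/15})$ cubes of side $O(\Delta^{1/q})$. On each cube, a Taylor polynomial of degree $q-1$ is within $O(\Delta)$ of $\phi$. It is a combination, with bounded coefficients, of $O(n^q)$ products of digits.

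Such a product times the indicator of the cube is a conjunction of digits and negated digits, hence one logic gate. So $O(\Delta^{-1/15}n^q)$ gates yield a linear combination $\hat\phi$ of conjunctions with $\hat\phi=\phi+O(\Delta)$.

*Measurement.* We need the frame average
$$
z_m:=\frac1\rho\int_{m\rho}^{(m+1)\rho}y(\tau)\,d\tau
$$
to accuracy $O(\Delta)$, although $\psi_t$ can move by much more than that during a burst. We use successive approximation with a radix below two (cf. Kuttner, 2002), and place the finest comparisons closest to the end of the frame.

Let $\lambda_j:=c\Delta(3/2)^j$, and let $J\ge0$ be the least index with $\lambda_J\ge Y$. For each component of $y$, start from the estimate $0$. For $j=J,\dots,0$, one comparator tests whether the corresponding component of $\psi_t$ is at least the current estimate. Its bit $b$ adds $(2b-1)\lambda_j$ to the estimate, which stays affine in the bits. The final vector is $\hat z_m$.

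These comparators come last in the program, in decreasing order of $j$, and each is followed by one twin gate defined below. The slots of the whole program are
$$
s_i:=k-\sigma_{g+1-i},\tag{10}
$$
with the residues in Lemma 1 chosen so that $\Pi_t$ selects the block each comparator needs.

A comparator of index $j$ is among the last $2n_y(j+1)$ gates. It thus acts $\sigma=O((j+1)^6)$ steps before the frame ends, and sees its component of $z_m$ with an error of at most $(2+\Lambda(\sigma+1))\Delta$. Fix $c$, depending only on $\Lambda,p,n_y$, so that this error is at most $\lambda_j/3$ for all $j$.

Suppose that the estimate is within $2\lambda_j$ of the true value before step $j$, as it is for $j=J$. A step toward the true value leaves an error of at most $\lambda_j$. A step away from it occurs only if the error was at most $\lambda_j/3$, and leaves at most $4\lambda_j/3=2\lambda_{j-1}$. By induction,
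$$
\hat z_m=z_m+O(\Delta).\tag{11}
$$

To assemble the program, define
$$
F:=f_c+\frac\rho2\frac{\partial f_c}{\partial x_c}f_c,\qquad P_m:=U_{mk},\qquad V_m:=U_{mk}-U_{mk-1}.
$$
The derivatives of $F$ are bounded on compact sets uniformly in $\rho\le1$. Summing (6) gives, for $0\le j\le k$,
$$
U_{mk+j}=P_m+jV_m+\sum_{i:\,s_i\le j}(j-s_i+1)\theta_ib_i(m),\qquad V_{m+1}=V_m+\sum_i\theta_ib_i(m).\tag{12}
$$
Let $G$ be an integer, independent of $\Delta$, to be fixed below. In frame $m\ge0$, the program does the following.

1. It runs the clock gates, with directions $\mathbf e_1,-\mathbf e_1,\mathbf e_1,-\mathbf e_1$, and a *flag* gate whose bit is $1$.
2. It stores $\xi_{m-1}-x_{c,0}+\rho\hat F(\xi_{m-1},\hat z_{m-1})$ with step $\rho\Delta$. The stored value defines $\xi_m-x_{c,0}$. The flag of frame $m-1$ is included in every conjunction of $\hat F$.
3. It stores $\hat h_c(\xi_m)/\rho^2$ with step $1$, which defines $\eta_m$. It also stores $P_m$ and $V_m$ with step $1$. By (12), these are affine in the bits of frame $m-1$ with integer coefficients, so they are stored exactly.
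4. With
$$
c_m:=3\eta_m-2\eta_{m-1}-P_m/k-2V_m,
$$
it runs the *command gates* $\mathbb 1[k(\pm\mathbf e_a^\top c_m-j)\ge0]$, with directions $\pm\mathbf e_a$, for $1\le a\le n_u$ and $1\le j\le G$.
5. It measures $\hat z_m$.

The ranges are chosen to cover $\|\xi_m\|\le M'+1$, $\|\hat z_m\|\le Y$, and $\|\eta_m\|,\|P_m\|,\|V_m\|\le\Delta^{-2}$. Unspecified directions are $\mathbf e_1$.

Every gate above, except the clock and command gates, is immediately followed by a *twin*. This is a logic gate that copies its bit and has the opposite direction. A gate that needs its own previous bit reads it from its twin. Only the command gates then contribute to the net change of slope $a_m:=V_{m+1}-V_m$, and
$$
\|c_m\|\le G\quad\Longrightarrow\quad\|a_m-c_m\|\le1.\tag{13}
$$

The number of gates is $g=O(\Delta^{-1/15}\log^q(1/\Delta))$. The list of gates does not depend on the values of the slots, so the use of (12) in step 3 is not circular. Since $g^7=o(k)$, we have $g(\sigma_g+1)\le k$ for small $\Delta$.

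In particular $3\sigma_g<k$, so the slots (10) have distinct triple sums modulo $k$, and Lemma 2 applies. All coefficients of the program are bounded by a fixed power of $1/\Delta$, and hence so is $1/\kappa$. Moreover, (12) yields
$$
\|U_{mk+j}-P_m-jV_m\|\le k,\qquad0\le j\le k.\tag{14}
$$

It remains to initialize. Let
$$
v_0:=\frac{\partial h_c}{\partial x_c}(x_{c,0})f_c(x_{c,0},y_0).
$$
In frame $-1$, let the stored values be
$$
\xi_{-1}=x_{c,0},\quad\eta_{-1}=\Big\lceil\frac{h_c(x_{c,0})-\rho v_0}{\rho^2}\Big\rfloor,\quad P_{-1}=k\eta_{-1},\quad V_{-1}=\Big\lceil\frac{v_0}\rho\Big\rfloor.\tag{15}
$$
The clock bits are $1$, twins copy their gates, and all other bits, including the flag, are $0$. Together with (6), this determines the initial memory, which depends on $y_0$ only through $v_0$. The zero flag gives $\xi_0=x_{c,0}$.

The next statement describes this controller without reference to the plant.

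**Proposition 1.** Let $f_c,h_c$ be smooth. There are $G$ and $C$ such that the following holds for all small $\Delta$ and every $\Lambda$-Lipschitz signal $y$ bounded by $Y_0$. If $\|\xi_j\|\le M'$ for $0\le j\le m$, then there is a curve $x_c$ with $x_c(j\rho)=\xi_j$ for $0\le j\le m+1$ such that $(x_c,u)$ solves (2) with
$$
\|e_c\|,\|e_u\|\le C\Delta\qquad\text{on }[0,(m+1)\rho).
$$
On each $[j\rho,(j+1)\rho]$, the curve stays within distance $1$ of $\xi_j$. $\square$

*Proof:* We proceed frame by frame, writing $m$ for the current frame.

First consider the state. Let $x$ solve $\dot x=f_c(x,y)$ on $[m\rho,(m+1)\rho]$ with $x(m\rho)=\xi_m$. On this interval,
$$
y(\tau)-z_m=O(\rho),\qquad x(\tau)-\xi_m=(\tau-m\rho)f_c(\xi_m,z_m)+O(\rho^2).
$$
Expand $f_c$ to first order at $(\xi_m,z_m)$ and integrate. The term linear in $y-z_m$ integrates to zero, so
$$
x((m+1)\rho)=\xi_m+\rho F(\xi_m,z_m)+O(\rho^3)=\xi_{m+1}+O(\rho\Delta),
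$$
by (8), (11), and step 2. Define
$$
x_c(\tau):=x(\tau)+\frac{\tau-m\rho}{\rho}\big(\xi_{m+1}-x((m+1)\rho)\big).
$$
This curve joins $\xi_m$ to $\xi_{m+1}$, moves by $O(\rho)$, and has $e_c=O(\Delta)$.

The function $v:=(\partial h_c/\partial x_c)(x_c)f_c(x_c,y)$ is Lipschitz in time with constant $O(1)$, and the derivative of $h_c(x_c)$ is $v+O(\Delta)$. Hence, for $\tau\ge0$ with $|\tau-m\rho|\le\rho$,
$$
h_c(x_c(\tau))=h_c(\xi_m)+(\tau-m\rho)v(m\rho)+O(\rho^2).\tag{16}
$$
Since $\eta_j=h_c(\xi_j)/\rho^2+O(1)$ for $j\ge0$, we obtain
$$
\eta_m-\eta_{m-1}=\frac{v(m\rho)}\rho+O(1),\qquad\eta_{m+1}-\eta_m=\frac{v(m\rho)}\rho+O(1).\tag{17}
$$
For $m=0$, the first relation follows instead from (15) and $v_0=v(0)+O(\Delta)$. Therefore $\nu_m:=\eta_{m+1}-2\eta_m+\eta_{m-1}$ is $O(1)$.

Next consider the input. By (14), $P_{m+1}/k=P_m/k+V_m+D_m$ with $\|D_m\|\le1$. Define the tracking errors
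$$
E_m:=P_m/k-\eta_m,\qquad S_m:=P_m/k+V_m-2\eta_m+\eta_{m-1}.
$$
Direct substitution gives
$$
c_m=E_m-2S_m,\qquad E_{m+1}=S_m+D_m-\nu_m,\qquad S_{m+1}=a_m-c_m+D_m-2\nu_m.\tag{18}
$$
From (15), $a_{-1}=0$, and (14) for frame $-1$, both $E_0$ and $S_0$ are $O(1)$.

None of the constants so far depends on $G$. Fix an integer $C_1$ that bounds $\|E_0\|$, $\|S_0\|$, and $2+2\|\nu_m\|$, and set $G:=4C_1$. We claim that
$$
\|S_m\|\le C_1,\qquad\|E_m\|\le2C_1.\tag{19}
$$
This holds for $m=0$. If it holds for $m$, then
$$
P_m=k(\eta_m+E_m),\qquad V_m=\eta_m-\eta_{m-1}+S_m-E_m
$$
are $O(\Delta^{-3/2})$. They are thus within range and stored exactly. Also $\|c_m\|\le G$, so (13) and (18) give (19) for $m+1$.

Finally, by (8), (14), (19), and (17),
$$
u_{mk+j}=\rho^2\Big(\eta_m+\frac jk(\eta_m-\eta_{m-1})+O(1)\Big)=h_c(\xi_m)+j\Delta\,v(m\rho)+O(\Delta)
$$
for $0\le j<k$. While this value is held, $\tau-m\rho$ differs from $j\Delta$ by at most $\Delta$. Comparison with (16) gives $e_u=O(\Delta)$. $\blacksquare$

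Closing the loop gives the main theorem.

**Theorem 1.** Let Assumption 1 hold, and let $f_c,h_c$ be smooth. There is $C>0$ such that, for every sufficiently small $\Delta$, a linear ARXC with $N\le C\Delta^{-1/2}$, $r\ge\Delta^{3/2}$, and initial memory computed from $y_0$ achieves
$$
\|x_p(\tau)-\bar x_p(\tau)\|\le\gamma(C\Delta),\qquad\|u(\tau)-\bar u(\tau)\|\le C\big(\Delta+\gamma(C\Delta)\big)
$$
for all $\tau\ge0$, all scenarios, and all errors $\|\zeta_t\|\le\Delta^C$. In particular, both errors are $O(\Delta)$ if $\gamma$ is linear.

Conversely, if $\bar u$ is nonconstant in some scenario, there is $c'>0$ such that, for small $\Delta$, every input held over periods of length $\Delta$ has $\sup_\tau\|u-\bar u\|\ge c'\Delta$ in that scenario. $\square$

*Proof:* Let $R:=1+\max_{\|x\|\le M+2}\|h_c(x)\|$. There are $Y_0$ and $\Lambda$ such that $y$ is bounded by $Y_0$ and $\Lambda$-Lipschitz as long as $\|x_p\|\le M+2$ and $\|u\|\le R$. Take the controller of Proposition 1 with $M'=M+1$. Let $\Delta$ be so small that $C\Delta\le\min\{1,\delta_0\}$ and $\gamma(C\Delta)\le1$.

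Suppose that there is a first time $\tau^*$ at which $\|x_p\|\ge M+2$ or $\|u\|>R$. Extend $y$ constantly after $\tau^*$. By causality, this does not change $u$ on $[0,\tau^*]$, and Proposition 1 applies to the extended signal.

If $m\rho\le\tau^*$ and the perturbations are at most $C\Delta$ on $[0,m\rho)$, then Assumption 1 gives $\|\xi_m\|\le M+1$. Proposition 1 then extends the bound to $[0,(m+1)\rho)$. By induction, the bound holds on $[0,\tau^*]$. It follows that $\|x_p(\tau^*)\|\le M+1$ and $\|u(\tau^*)\|\le R$, a contradiction.

The same induction therefore continues for all $m$. The two estimates follow from Assumption 1 and the local Lipschitz continuity of $h_c$, after enlarging $C$. We also enlarge $C$ so that $\Delta^C\le\kappa r\Delta$ and $2k+2\le C\Delta^{-1/2}$.

For the converse, take $T$ with $\bar u(T)\ne\bar u(0)$. On each holding interval, any two values of the continuous signal $\bar u$ differ by at most $2\sup\|u-\bar u\|$. Hence $\|\bar u(T)-\bar u(0)\|\le2(T/\Delta+1)\sup\|u-\bar u\|$. $\blacksquare$

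If no rate is required, neither smoothness nor the computation of the initial memory from $y_0$ is needed.

**Corollary 1.** Let Assumption 1 hold, with $f_c,h_c$ continuous. For every $\epsilon>0$ and all sufficiently small $\Delta$, a linear ARXC with a fixed initial memory achieves $\|x_p-\bar x_p\|\le\epsilon$ and $\|u-\bar u\|\le\epsilon$ for all time and all scenarios, provided that the errors $\zeta_t$ are uniformly small enough. $\square$

*Proof:* Keep $R,Y_0,\Lambda$ as above, and let $0<\delta\le\min\{1,\delta_0\}$ satisfy $\gamma(\delta)\le1$. Choose polynomials $\tilde f,\tilde h$ within $\delta/4$ of $f_c,h_c$ for $\|x\|\le M+2$ and $\|y\|\le Y_0$. Apply Proposition 1, with $M'=\max\{M+1,R\}$, to the smooth controller
$$
\dot x=\tilde f(x,y),\qquad\dot\chi=\frac{\tilde h(x)-\chi}{T_f},\qquad u=\chi,
$$
started at $(x_{c,0},\tilde h(x_{c,0}))$. Here $v_0=0$ for every $y_0$, so the initial memory is fixed.

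While $\|x\|\le M+2$ and the perturbations are at most $1$, the difference $\chi-\tilde h(x)$ decays at rate $1/T_f$, under a forcing bounded independently of $T_f$. Fix $T_f$ so small that this difference stays within $\delta/4$, which also gives $\|\chi\|\le R$. Then take $\Delta$ with $C\Delta\le\delta/4$.

The pair $(x,u)$ now solves (2) with perturbations at most $\delta$. The induction in the proof of Theorem 1 applies with $\delta$ in place of $C\Delta$. Since $h_c$ is uniformly continuous on bounded sets, a small enough $\delta$ gives both bounds. $\blacksquare$

Theorem 1 also accounts for the arithmetic of an encrypted implementation. Let the sensor round to multiples of $\Delta$, so that the messages are the integer vectors $y_t/\Delta$ and $u_t/r$. The signals and the matrices in (3) are bounded. Rounding the coefficients of these messages to $O(\log(1/\Delta))$ binary places therefore keeps $\|\zeta_t\|\le\Delta^C$, with room for suitably scaled decryption noise.

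The server then computes one integer linear combination of fresh ciphertexts per input component and sample. A plaintext modulus of $O(\log(1/\Delta))$ bits suffices for an unlimited time. The actuator decrypts, rescales, rounds, and re-encrypts, as it does for a linear controller.

**Remark 1.** The period $p$ in Corollary 1 cannot be shortened, since real-valued measurements are admitted. Replace $B_l\Pi_t$ by any matrices $B_l(t)$ of period $p'<p$. As $p'n_u<n_y$, some $y^*$ with $\|y^*\|=1$ satisfies $\sum_lB_l(t)y^*=0$ for all $t$. With a fixed initial memory, the constant signals $0$ and $y^*$ then produce the same input. Now take the plant $\dot x_p=0$, $y=x_p$, with $\|x_p(0)\|\le1$, and the controller $\dot x_c=-x_c+y^\top y$, $u=x_c\mathbf e_1$. Assumption 1 holds, but the limits of the two nominal inputs differ by at least $1$. $\square$

**Remark 2.** No observer is needed because the controller state is written into the low-order digits of the input. This is a form of state re-encryption that uses no additional message. Consequently, a key holder who knows the program can read that state. The construction also assumes that no message is lost. $\square$

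## 4. Discrete-Time Case

Hong et al. (2025) start from a discrete-time controller
$$
x_c(m+1)=f_c(x_c(m),y(m)),\qquad u(m)=h_c(x_c(m)),\qquad x_c(0)=x_{c,0}.\tag{20}
$$
Its period is fixed, so we let the server and the actuator exchange $k$ values per period. Put $y_t=y(m)$ for $mk\le t<(m+1)k$, and consider
$$
u_t=Q_r\Big(\sum_{l=1}^NA_l(t)u_{t-l}+\sum_{l=1}^NB_l(t)y_{t-l}+o_t\Big),\qquad t\ge1,\tag{21}
$$
with prescribed coefficients, offsets $o_t$, and initial memory. The plant input in period $m$ is $u_{mk}$.

Fix $M'>\|x_{c,0}\|$. We say that (21) has *accuracy* $\delta$ if, for every sequence $y$ bounded by $M'$, there is a sequence $\xi$ with $\xi_0=x_{c,0}$ such that
$$
\|\xi_{m+1}-f_c(\xi_m,y(m))\|\le\delta,\qquad\|u_{mk}-h_c(\xi_m)\|\le\delta
$$
whenever $\|\xi_0\|,\dots,\|\xi_m\|\le M'$. Under the discrete-time version of Assumption 1, with $M'$ large and $\delta$ small, induction on $m$ gives a plant state error of at most $\gamma(\delta)$. Let $k^*(\delta)$ be the least $k$ for which accuracy $\delta$ is possible, with no restriction on $N$, $r$, or the coefficients.

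The controller has *non-affine response* if, for some $m$, the map $(y(0),\dots,y(m-1))\mapsto u(m)$ is not affine on some line segment. The inputs on this segment are required to be bounded by $M'$, and the states up to time $m$ to have norm below $M'$.

**Theorem 2.** For continuous $f_c,h_c$, the number $k^*(\delta)$ is finite. Moreover, the following hold as $\delta\to0$.

(a) If $f_c,h_c$ are finite compositions of affine maps and maxima, that is, continuous piecewise affine maps, then $k^*(\delta)=O(\log(1/\delta))$.

(b) If products are also allowed, then $k^*(\delta)=O\big(3^{\log^*(1/\delta)}\log(1/\delta)\big)$.

(c) If $f_c,h_c$ are locally Lipschitz and the response is non-affine, then $k^*(\delta)=\Omega(\log(1/\delta))$.

The upper bounds are attained with $k$-periodic coefficients and $N=2k$. $\square$

*Proof:* For $0<j<k$, a step of (21) can produce
$$
u_{mk+j}=u_{mk}+r\lceil\ell\rfloor\mathbf e_1,
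$$
and the integer $\lceil\ell\rfloor$ is afterwards a linear function of the memory. Here $\ell$ may be any affine function of $y(m)$ and of the integers already produced in periods $m-1$ and $m$. The last step outputs any vector of such functions to within $r\le\delta$. So affine operations are free, and it suffices to count roundings. A floor costs one rounding, and by (4) so does a sign test of a bounded quantity.

For (a), store each component of $\xi_m-x_{c,0}$ as a multiple of a step $\mu$, at one rounding each. For a bounded $\ell$, the recursion (9) with $\ell/\mu$ in place of $\ell'+2^{n-1}$ gives the digits of $\max\{\lfloor\ell/\mu\rfloor,0\}$, using $n=O(\log(1/\mu))$ sign tests. Each maximum is thus computed to within $\mu$. The number of operations is fixed, and each is Lipschitz on bounded sets, so the total error is $O(\mu)$. Taking $\mu$ proportional to $\delta$ proves (a).

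For (b), round the two factors of a product to multiples of $\mu$, and shift them to be nonnegative. It remains to bound the number $T(n)$ of roundings that suffice to multiply two $n$-bit integers exactly. Extracting the digits and forming their pairwise conjunctions gives $T(n)\le n^2+2n$.

For large $n$ we use modular multiplication (cf. Schönhage, 1966). Take the shortest initial list of primes $\pi_1,\dots,\pi_J$ whose product is at least $2^{2n}$. Chebyshev's estimates give $\pi_J=O(n)$ and $J=o(n)$. The lengths $n_i:=\lceil\log_2\pi_i\rceil$ therefore satisfy $n_i\le2\log_2n$ and $\sum_in_i\le2n+o(n)$.

Reduce both factors modulo each prime, at one floor per residue, and multiply the residues recursively. The Chinese remainder formula is a linear combination followed by one more reduction. Thus
$$
T(n)\le1+\sum_i\big(2+T(n_i)\big).
$$
For $\bar T(x):=\max\{1,\max_{1\le j\le x}T(j)/j\}$, this gives $\bar T(n)\le3\bar T(2\log_2n)$ for all large $n$. Iterating $n\mapsto2\log_2n$ reaches a constant in $\log^*n+O(1)$ steps. Hence $T(n)=O(3^{\log^*n}n)$, which proves (b). Finiteness for continuous maps follows by polynomial approximation.

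For (c), let $\phi$ be a component of the response that is not affine on the given segment. By continuity, the segment contains points $a$, $a+h$, $a+2h$ with
$$
c_0:=|\phi(a)-2\phi(a+h)+\phi(a+2h)|>0.
$$
Let $\hat\phi$ be the corresponding component of $u_{mk}$. It is computed by affine operations and $K=mkn_u$ scalar roundings. For small $\delta$, local Lipschitz continuity gives $\mathcal E:=\sup|\hat\phi-\phi|=O(\delta)$ on the segment. We show that
$$
\mathcal E\ge c_0\,4^{-K-1},\tag{22}
$$
which proves (c). The argument is a pigeonhole on fractional parts, of the kind used for Freiman homomorphisms (Tao and Vu, 2006).

The continuous function $\Gamma(\lambda):=\phi(a+h+\lambda h)-\phi(a+\lambda h)$ satisfies $|\Gamma(1)-\Gamma(0)|=c_0$. Choose $4^K+1$ parameters in $[0,1]$ whose values under $\Gamma$ are spaced by $c_04^{-K}$.

Each parameter defines two inputs, and hence $2K$ rounding errors $x-\lceil x\rfloor$, measured in units of $r$. Record for each error whether it lies in $[-1/2,0)$ or in $[0,1/2)$. Two of the parameters, $\lambda$ and $\lambda'$, have the same record. For any quantity $Z$ that depends on the input, put
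$$
\mathcal DZ:=Z(a+h+\lambda h)-Z(a+h+\lambda'h)-Z(a+\lambda h)+Z(a+\lambda'h).
$$
This vanishes for affine functions of the input.

Suppose that $\mathcal D$ vanishes on the results of all earlier roundings. Then it vanishes on the argument $x$ of the next one, so $\mathcal D\lceil x\rfloor=-\mathcal D(x-\lceil x\rfloor)$. The left side is an integer. The right side has absolute value below $1$, because the records agree. Hence both are zero.

By induction, $\mathcal D\hat\phi=0$. Therefore
$$
c_04^{-K}\le|\Gamma(\lambda)-\Gamma(\lambda')|=|\mathcal D(\phi-\hat\phi)|\le4\mathcal E,
$$
which is (22). $\blacksquare$

**Remark 3.** The bound (22) does not involve $N$, $r$, or the size of the coefficients. Longer memory and finer quantization therefore cannot substitute for re-encryptions. A uniform quantizer at the sensor only increases $K$ by $mn_y$. $\square$

## 5. Illustrative Example

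Consider an integrator with a one-sided output,
$$
x_c(m+1)=x_c(m)+y(m),\qquad u(m)=\max\{x_c(m),0\},\qquad x_c(0)=0.
$$
It has no stable observer form in the sense of Hong et al. (2025). Indeed, the states $-1$ and $-1/2$ are both equilibria with $y\equiv u\equiv0$, so both would be equilibria of the observer under the same data.

Take $M'=3/2$ and $\delta=2^{-n}$ with $n\ge1$, and set $\mu=2\delta$, $r=2^{-n}\delta$, and $k=n+2$. Start from zero memory. The first step of period $m$ is
$$
u_{mk+1}=Q_r\Big(u_{mk}+u_{(m-1)k+1}-u_{(m-1)k}+\frac r\mu y(m)\Big).
$$
The integer $X_{m+1}:=(u_{mk+1}-u_{mk})/r$ then obeys $X_{m+1}=\lceil X_m+y(m)/\mu\rfloor$. The next $n$ steps output $u_{mk}+rb^{(j)}$ for $j=n-1,\dots,0$, where
$$
b^{(j)}=\Big\lceil\frac12+2^{-n-2}\Big(X_{m+1}-\sum_{i>j}2^ib^{(i)}-2^j\Big)\Big\rfloor.
$$
The last step outputs $\mu\sum_j2^jb^{(j)}$, which equals $\max\{\mu X_{m+1},0\}$ when $|\mu X_{m+1}|\le M'$.

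Each step has the form (21), and $\xi_m=\mu X_m$ shows that the accuracy is $\delta$. While the state is in range, all intermediate values lie within $\delta$ of $u_{mk}$.

For the lower bound, apply (22) to $\phi(y)=\max\{y,0\}$ on $[-1,1]$, with $c_0=1$, $K=k$, and $\mathcal E\le2\delta$. Altogether,
$$
\frac{n-3}2\le k^*(2^{-n})\le n+2.
$$
For accuracy $2^{-16}$, 18 re-encryptions per period suffice, and no controller of the form (21) can use fewer than 7.

## 6. Conclusion

Under closed-loop boundedness and stability, and with sufficiently fast sampling, linear ARX models with output re-encryption implement nonlinear dynamic controllers for an unlimited time. Neither an observer form nor ciphertext multiplication is required. For smooth continuous-time controllers with a linear stability gain, and with the memory initialized from the first measurement, the input error has the best order that a zero-order hold permits. For discrete-time piecewise affine controllers with non-affine response, the required number of re-encryptions is logarithmic in the accuracy.

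The constants in Theorem 1 are large, and no claim is made that its construction is competitive at present sampling rates. Reducing these constants, recovering from lost messages, and deciding whether the factor $3^{\log^*(1/\delta)}$ in Theorem 2(b) can be removed remain open.

## References

Barni, M., Orlandi, C., and Piva, A. (2006). A privacy-preserving protocol for neural-network-based computation. In *Proc. 8th ACM Workshop on Multimedia and Security*.

Cheon, J.H., Han, K., Kim, H., Kim, J., and Shim, H. (2018). Need for controllers having integer coefficients in homomorphically encrypted dynamic system. In *Proc. 57th IEEE Conference on Decision and Control*, 5020–5025.

Farokhi, F., Shames, I., and Batterham, N. (2017). Secure and private control using semi-homomorphic encryption. *Control Engineering Practice*, 67, 13–20.

Hong, D., Song, D., Jeong, M., and Kim, J. (2025). ARX-Implementation of encrypted nonlinear dynamic controllers using observer form. arXiv preprint, December 2025.

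Joshi, N., Vardi, G., Block, A., Goel, S., Li, Z., Misiakiewicz, T., and Srebro, N. (2025). A theory of learning with autoregressive chain of thought. arXiv:2503.07932.

Jung, S., et al. (2026). Computationally efficient nonlinear encrypted dynamic control with fully homomorphic encryption. arXiv:2612.06742.

Kim, J., Farokhi, F., Shames, I., and Shim, H. (2021). Toward nonlinear dynamic control over encrypted data for infinite time horizon. arXiv:2110.06270.

Kim, J., Shim, H., and Han, K. (2023). Dynamic controller that operates over homomorphically encrypted data for infinite time horizon. *IEEE Transactions on Automatic Control*, 68(2).

Kogiso, K. and Fujita, T. (2015). Cyber-security enhancement of networked control systems using homomorphic encryption. In *Proc. 54th IEEE Conference on Decision and Control*, 6836–6843.

Kuttner, F. (2002). A 1.2V 10b 20MSample/s non-binary successive approximation ADC in 0.13μm CMOS. In *IEEE International Solid-State Circuits Conference*.

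Lee, J., Lee, D., Kim, J., and Shim, H. (2025). Encrypted dynamic control exploiting limited number of multiplications and a method using RLWE-based cryptosystem. *IEEE Transactions on Systems, Man, and Cybernetics: Systems*, 55(1).

Magen, R., Joshi, N., and Vardi, G. (2026). The surprising expressivity of a single neuron with autoregressive chain-of-thought. arXiv:2610.17283.

Paillier, P. (1999). Public-key cryptosystems based on composite degree residuosity classes. In *Proc. EUROCRYPT*, 223–238.

Schönhage, A. (1966). Multiplikation großer Zahlen. *Computing*, 1, 182–196.

Tao, T. and Vu, V. (2006). *Additive Combinatorics*. Cambridge University Press.

Teranishi, K., Sadamoto, T., and Kogiso, K. (2024). Input–output history feedback controller for encrypted control with leveled fully homomorphic encryption. *IEEE Transactions on Control of Network Systems*, 11(1).

Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94, 103–114.
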